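\documentclass[aps,prd,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal K}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cu}{c_{\rm unf}}

\begin{document}

\title{Spread Complexity from the Spectral Form Factor:\\ A Master Formula with Controlled Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basu, Das and Madlala expressed the spread complexity of the infinite-temperature thermofield double through level-spacing distributions, under the hypothesis that the Krylov kernel of an unfolded spectrum is close to that of a uniform lattice. We replace the hypothesis by a theorem and derive a master formula with an error bound. We work in the limit of large dimension, with an even, unimodal, compactly supported density of states and stationary local statistics whose fluctuations are at most Poissonian. This covers the Gaussian $\beta$-ensembles and Poisson spectra, raw or unfolded. The formula is linear in the spectral form factor, and its error is cubic in the density fluctuation resolved at the given time. At early unfolded time $\tau$ it gives the exact leading dependence on the Dyson index, $-\tau^3/(16\pi\beta)$. For nearly rigid spectra it stays accurate up to the lattice peak at $\tau=\pi$. We also prove that on $0\le\tau\le\pi$ the lattice curve bounds the unfolded complexity from above, and that the spacing formula violates this bound unless the spectrum is locally a lattice. Finally, the weight of the $k$th kernel diagonal, smoothed in $k$, decays as $k^{-2}$ with an explicit amplitude fixed by the density of states.
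\end{abstract}

\maketitle

\section{Introduction and summary}

Spread complexity measures how far an evolving state has travelled along its Krylov chain~\cite{BCMW}. For the thermofield double of a $D$-level system it grows until a time of order $D$ and then settles on a plateau, in chaotic systems after passing through a peak. The curve is sensitive to the symmetry class~\cite{EJX}, which makes it desirable to compute it from the level statistics.

Several parts of this problem are understood. Systems with two or three levels can be solved in terms of their spacings~\cite{FV,Nandy}. For continuous spectra the rate of linear growth is a known functional of the density of states~\cite{Chak,Qu}, and for discrete spectra there are rigorous saturation bounds near the spectral edge~\cite{LV}. An approximate relation with the spectral form factor was obtained in ref.~\cite{EJX} by neglecting correlations between the Lanczos coefficients and the wave function.

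The most explicit proposal is due to Basu, Das and Madlala~\cite{BDM} (see also~\cite{EHJP}). They replaced the energy-space Krylov kernel of an unfolded spectrum by that of a uniform lattice, and found
\begin{equation}
\frac{\langle C_{\rm unfold}(\tau)\rangle}{D}\simeq c_{\rm sp}(\tau)\equiv\frac12-\sum_{k\ge1}\frac{\Phi_k(\tau)}{4k^2-1},
\label{eq:bdm}
\end{equation}
where $\Phi_k$ is the cosine transform of the $k$th-neighbour spacing distribution. The replacement is a hypothesis without an error estimate, and their numerics show a discrepancy that persists as $D$ grows. They left raw spectra open. They also observed that the weight of the $k$th diagonal of the kernel falls as $k^{-2}$, with an amplitude that depends on the density of states.

In this work we determine the large-$D$ kernel and deduce a formula whose error is controlled. The assumptions are (A1)--(A3) of section~\ref{sec:setup}: an even unimodal density of states of compact support, a stationary local limit, and number fluctuations at most of Poisson size. Under them, the universal object is a \emph{symbol}, fixed by the density of states. The kernel results from applying this symbol to plane waves orthogonalized on the actual levels (Theorem~\ref{thm:kernel}). Our main result, Theorem~\ref{thm:master}, then gives for unfolded spectra and $0<\tau\le\pi$
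\begin{equation}
\lim_{D\to\infty}\frac{\langle C_{\rm unfold}(\tau)\rangle}{D}
=\frac\pi4\sin\frac\tau2-\frac18\int_0^{2\tau}\Big[\sin\frac\tau2-\sin\frac{|\tau-p|}2\Big]S(dp)+O(\tau\xi^3).
\label{eq:master}
\end{equation}
Here $S$ is the connected form factor, and the implied constant is absolute. The number $\xi\le1$ bounds, in sixth mean, the relative density fluctuation at frequencies up to slightly beyond $2\tau$. The integral is $O(\tau\xi^2)$. The theorem covers raw spectra too. For the unfolded Gaussian ensembles, \eqref{eq:master} becomes
\[
\frac\pi8\tau-\Big(\frac\pi{192}+\frac1{16\pi\beta}\Big)\tau^3+O(\tau^4).
\]

Two further results hold under the same assumptions. First, on $[0,\pi]$ the lattice curve $\frac\pi4\sin\frac\tau2$ bounds the unfolded complexity from above. Unless the spectrum is locally a lattice, $c_{\rm sp}$ exceeds this bound somewhere, so \eqref{eq:bdm} cannot be exact (Theorem~\ref{thm:bound}). Second, the $k^{-2}$ law holds after smoothing in $k$, with an explicit amplitude (Theorem~\ref{thm:tail}). For the usual approximation to the Sachdev--Ye--Kitaev (SYK) density, this amplitude gives an SYK to GUE ratio of $1.064$. The value measured in~\cite{BDM} is $1.0652\pm0.0014$.

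The error in \eqref{eq:master} is small at early times, and on all of $[0,\pi]$ for nearly rigid spectra. We do not show that it is small at the GOE or GUE peak, and we do not determine the height of those peaks. For the GUE we prove that the explicit part of \eqref{eq:master} is an upper bound on all of $[0,\pi]$.

The symbol comes from the constrained equilibrium problem for discrete orthogonal polynomials~\cite{Rakh,DS}, written with the arcsine mixtures of refs.~\cite{KVA,BMW}. Trial polynomials that vanish on the outer levels appear in~\cite{Kuij,LV}. For regularly spaced nodes the local kernel is known to be the discrete sine kernel~\cite{BKMM}. To treat irregular nodes we use a dimension count, in the spirit of Landau's density theorem~\cite{Landau} and Lubinsky's comparison of reproducing kernels~\cite{Lub}.

Section~\ref{sec:setup} fixes the notation and assumptions. Section~\ref{sec:symbol} introduces the symbol, and section~\ref{sec:univ} identifies the kernel. The master formula is proved and applied in section~\ref{sec:master}. Sections~\ref{sec:bound} and~\ref{sec:tail} treat the upper bound and the $k^{-2}$ law, and section~\ref{sec:close} lists open problems. The appendices prove two lemmas and verify the assumptions for the Gaussian ensembles.

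\section{Kernel representation and assumptions}
\label{sec:setup}

Let $H$ have random, distinct eigenvalues $E_0<\dots<E_{D-1}$, and let $\langle\cdot\rangle$ be the ensemble average. The infinite-temperature thermofield double has equal weight on every level. Its Krylov space is therefore the space of functions on the levels, with $(f,g)=\sum_i\overline{f(E_i)}g(E_i)$. The first $N$ Krylov vectors span the polynomials of degree less than $N$. If $P_N$ is the projection onto these, the Krylov position operator is $\widehat{\mathcal C}=\sum_{N=1}^D(1-P_N)$. The kernel of ref.~\cite{BDM} is
\begin{equation}
\K=\frac{\widehat{\mathcal C}}D=\int_0^1\big(1-P_{\lceil sD\rceil}\big)\,ds,\qquad 0\le\K\le1 .
\label{eq:K}
\end{equation}
With $\psi_t(E)=e^{iDtE}$, the rescaled complexity and the diagonal weights are
\begin{equation}
c_D(t)=\frac{C(Dt)}D=\frac1D(\psi_t,\K\psi_t),\qquad W_k=\sum_i\K(i,i+k).
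\end{equation}

We use the following assumptions.
\begin{itemize}
\item[(A1)] The measure $D^{-1}\sum_i\delta_{E_i}$ converges weakly, in probability, to an even density $\rho$ supported on $[-r,r]$. On $[0,r)$ this density is continuous, positive and nonincreasing. For some constant $E_*$, $\|H\|\le E_*$ with probability tending to one.
\item[(A2)] Whenever $x_D\to x\in(-r,r)$, the points $D\rho(x)(E_i-x_D)$ converge in law to a fixed stationary simple point process $\Xi$ of unit intensity. Their number in a bounded interval has each moment bounded in $D$.
\item[(A3)] $\langle|\#(\Xi\cap[0,L])-L|^{2j}\rangle\le C_jL^j$ for all integers $j\ge1$ and all $L\ge1$.
\end{itemize}
Independent levels with such a density satisfy all three, with $\Xi$ the Poisson process. So do the Gaussian $\beta$-ensembles (appendix~\ref{app:gauss}). We call a spectrum \emph{unfolded} if $\rho=\frac12$ on $[-1,1]$. Then $\varepsilon_i=D(E_i+1)/2$ has unit mean spacing, and the conjugate time is $\tau=2t$.

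Write $\hat F(p)=\int F(y)e^{-ipy}dy$. The form factor is the even positive measure $S$ defined by
\begin{equation}
\operatorname{Var}\sum_{y\in\Xi}F(y)=\int|\hat F(p)|^2\,\frac{S(dp)}{2\pi}.
\end{equation}
It is $dp$ for Poisson statistics and $\min(|p|/2\pi,1)\,dp$ for the GUE.

Let $\langle\cdot\rangle_0$ be the Palm average, that is, the average seen from a typical point of $\Xi$. Let $d_k$ be the signed distance to its $k$th neighbour, so that $\Phi_k(\tau)=\langle\cos\tau d_k\rangle_0$. By (A2), averages over $i$ of continuous local functions of
\[
y_{ij}=D\rho(E_i)(E_j-E_i)
\]
converge to Palm averages. We have
\begin{equation}
\langle d_k\rangle_0=k,\qquad \langle|d_k-k|^{2j}\rangle_0\le C_j'|k|^j .
\label{eq:palm}
\end{equation}
The first identity is standard. For the second, suppose that a point in $[0,1]$ has $|d_k-k|>a\ge1$, with $k\ge1$. Then one of the intervals $(1,k+a]$ and $[0,k-a+1]$ holds a number of points that differs from its length by at least $a$. By Cauchy--Schwarz and (A3), the Palm probability of this event is $O\big(((k+a)/a^2)^l\big)$ for every $l$. Integrating over $a$ gives the claim.

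\section{Banded structure and the symbol of the kernel}
\label{sec:symbol}

In the Krylov basis, the only nonzero entries of $[H,\widehat{\mathcal C}]$ are $\pm b_n$, next to the diagonal, where $b_n$ are the Lanczos coefficients. Its Hilbert--Schmidt and operator norms therefore give
\begin{equation}
\sum_{i,j}(E_i-E_j)^2\K(i,j)^2=\frac2{D^2}\sum_nb_n^2\le\frac{\|H\|^2}D,\qquad |c_D'(t)|\le2\|H\|.
\label{eq:band}
\end{equation}
The first relation says that the kernel is banded in mean square, whatever the level statistics.

To describe the band, we decompose $\rho$ into the arcsine densities $\omega_a(x)=\pi^{-1}(a^2-x^2)^{-1/2}\mathbf 1_{|x|<a}$. By (A1), $\rho$ is a mixture of uniform densities on intervals $(-b,b)$. Each of these equals $\int_0^1\omega_{b\sqrt{1-u^2}}\,du$. The resulting law of the radius has no atoms and has support $[0,r]$. Hence there is a continuous, strictly decreasing function $r_s$, with $r_0=r$ and $r_1=0$, such that
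\begin{equation}
\rho=\rho_1,\qquad \rho_s\equiv\int_0^s\omega_{r_u}\,du .
\end{equation}
The density $\rho_s$ has mass $s$ and equals $\rho$ for $|x|\ge r_s$.

For $|x|<r$ we define the \emph{symbol} $h_x$ on $[0,\pi]$ by
\begin{equation}
h_x\big(\pi\rho_s(x)/\rho(x)\big)=s\qquad(r_s\ge|x|),
\end{equation}
and continue it as a constant beyond $\pi$. Its derivative is $\rho(x)\sqrt{r_s^2-x^2}$, so it is nondecreasing and concave, with initial slope
\begin{equation}
v(x)=\rho(x)\sqrt{r^2-x^2}.
\end{equation}
For unfolded spectra $r_s=\sqrt{1-s^2}$. For the semicircle $\rho=\sqrt{4-x^2}/2\pi$ we have $r_s=2\sqrt{1-s}$. On $0\le q\le\pi$ these give, respectively,
\begin{equation}
h_x(q)=\sqrt{1-x^2}\,\sin\frac q2,\qquad h_x(q)=\rho(x)^2q(2\pi-q).
\label{eq:symbols}
\end{equation}

The symbol tells how much of the Krylov chain is needed to hold the wave packet
\[
f_{x,t}(E)=e^{iDt(E-x)-D(E-x)^2}.
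\]
For $0<s<1$ define the open set
\[
\mathcal R_s=\{(x,t):|x|<r_s,\ |t|<\pi\rho_s(x)\}\cup\{(x,t):r_s<|x|<r\}.
\]

\begin{lemma}\label{lem:packet}
Assume (A1), and let $Z\subset\mathcal R_s$ be compact. There is $\gamma>0$ such that, with probability tending to one, $\|(1-P_{\lceil sD\rceil})f_{x,t}\|\le e^{-\gamma D}$ for all $(x,t)\in Z$.
\end{lemma}

The proof is in appendix~\ref{app:packet}.

\section{An exact form of kernel universality}
\label{sec:univ}

Let $Y\subset[0,L)$ be finite. For $p\in\Gamma_L=\frac{2\pi}L\mathbb Z$, let $e_p(y)=L^{-1/2}e^{ipy}$, regarded as a vector in $\ell^2(Y)$. Let $\Pi_q$ be the orthogonal projection onto the span of the $e_p$ with $|p|\le q$, and put
\begin{equation}
\K_x[Y]=\int_0^\pi h_x'(q)\,(1-\Pi_q)\,dq .
\label{eq:local}
\end{equation}
If $Y$ is the unit lattice and $L$ is odd, the $e_p$ with $|p|\le\pi$ are an orthonormal basis, and $\K_x[Y]$ is the Fourier multiplier $h_x(|p|)$. For the unfolded symbol, its $k$th diagonal tends to $-\frac2\pi\sqrt{1-x^2}/(4k^2-1)$. Averaging over $x$ gives the lattice weights of ref.~\cite{BDM}. For general $Y$ the $e_p$ are not orthogonal, and \eqref{eq:bdm} omits this effect.

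Cut $[-r,r]$ into consecutive windows $B$ with $D\int_B\rho=L$, discarding the remainder. Let $x_B$ be the midpoint of $B$. Let $y^B$ be the increasing affine map of $B$ onto $[0,L)$, and $Y_B$ the image of the levels in $B$. Set $\K^{(L)}=\bigoplus_B\K_{x_B}[Y_B]$, extended by zero on the remaining levels.

\begin{theorem}[kernel universality]\label{thm:kernel}
Under (A1)--(A3),
\[
\lim_{L\to\infty}\limsup_{D\to\infty}\frac1D\big\langle\|\K-\K^{(L)}\|_\HS^2\big\rangle=0 .
\]
\end{theorem}

We need to know that most of the plane waves stay well conditioned on irregular levels. The following lemma is proved in appendix~\ref{app:cond}.

\begin{lemma}\label{lem:cond}
Assume (A1)--(A3). Let $X\subset(-r,r)$ be compact and $\eta,\nu\in(0,1)$. There is $\lambda>0$ such that the following holds for all large $L$, once $D$ is large enough. Let $x_B\in X$, and let the columns of $T$ be $M$ consecutive vectors $e_p$ on $Y_B$, where $\nu L\le M\le(1-\eta/2)L$. Then the mean number of eigenvalues of $TT^*$ in $[\lambda,\infty)$ is at least $(1-3\eta)M$.
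\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Fix $s\in(0,1)$, and write $P=P_{\lceil sD\rceil}$ and $q(x)=\pi\rho_s(x)/\rho(x)$. Let $\widetilde P$ equal $\Pi_{q(x_B)}$ on the windows with $|x_B|<r_s$, and the identity on all other levels. Then $\K^{(L)}=\int_0^1(1-\widetilde P)\,ds$. By \eqref{eq:K} and bounded convergence, it suffices to prove the statement for $P-\widetilde P$. The rank of $\Pi_q$ is at most $Lq/\pi+1$, so
\begin{equation}
\langle\Tr\widetilde P\rangle/D\le s+L^{-1}+o(1).
\label{eq:tr1}
\end{equation}
Here $o(1)$ refers to $D\to\infty$. We construct a projection $R\le\widetilde P$ of nearly the same rank that lies nearly under $P$.

Fix $\eta>0$. Choose a finite union $X$ of compact intervals in $(-r,r)\setminus\{\pm r_s\}$ with $\int_X\rho\ge1-\eta$, and retain the windows with $x_B\in X$. Let $T_B$ have columns $e_p$ with $|p|\le(1-\eta)q(x_B)$. Since $\min_Xq>0$, Lemma~\ref{lem:cond} applies for large $L$. Let $R_B$ be the spectral projection of $T_BT_B^*$ on $[\lambda,\infty)$, and $R=\bigoplus R_B$. Then $R\le\widetilde P$ and
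\begin{equation}
\langle\Tr R\rangle/D\ge s-5\eta-L^{-1}-o(1).
\label{eq:tr2}
\end{equation}

Let $\chi=\mathbf 1_{[0,L)}*\kappa$, where $\kappa$ is a fixed Schwartz function of integral one, with $\hat\kappa$ supported in $|p|\le\frac\eta2\min_Xq$. For a column $e_p$ of $T_B$, consider the function
\[
\tilde e_p(E)=L^{-1/2}\chi(y^B(E))\,e^{ipy^B(E)}e^{-D(E-x_B)^2}.
\]
Since $L/(D|B|)=\rho(x_B)(1+o(1))$, it is a superposition of packets $f_{x_B,t}$ with $|t|\le(1-\eta/3)\pi\rho_s(x_B)$. The total weight of the superposition is independent of $D$. By Lemma~\ref{lem:packet}, $(1-P)\tilde e_p$ is exponentially small with probability tending to one. Now $R_B\le T_BT_B^*/\lambda$, and $T_B$ has at most $L$ columns. Therefore
\[
\|(1-P)R\|_\HS^2\le\frac2\lambda\sum_i\sum_B\Big|\chi(y^B(E_i))e^{-D(E_i-x_B)^2}-\mathbf 1_B(E_i)\Big|^2+o(1).
\]

On $B$ the Gaussian factor is $1-o(1)$. Moreover,
\[
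|\chi(y)-\mathbf 1_{[0,L)}(y)|\le \frac{C}{1+\operatorname{dist}(y,\{0,L\})},
\]
with $C$ independent of $L$. The retained windows have lengths comparable to $L/D$, and no window is shorter than $L/(D\rho(0))$. So the sum over $B$ is at most $C$ for every level. It is at most $C/L+o(1)$ for a level whose coordinate in its own window lies in $[\sqrt L,L-\sqrt L]$. By (A2), the other levels form a mean fraction at most $2L^{-1/2}+o(1)$. Hence
\begin{equation}
\big\langle\|(1-P)R\|_\HS^2\big\rangle/D\le C_{s,\eta}L^{-1/2}+o(1).
\label{eq:leak}
\end{equation}

Finally,
\[
\|P-R\|_\HS^2=\Tr P-\Tr R+2\|(1-P)R\|_\HS^2,\qquad\|\widetilde P-R\|_\HS^2=\Tr\widetilde P-\Tr R .
\]
Insert \eqref{eq:tr1}--\eqref{eq:leak}, and let $D\to\infty$, $L\to\infty$ and $\eta\to0$ in this order.
\end{proof}

\subsection*{From the kernel to the complexity}

From now on $Y=\Xi\cap[0,L)$. For $\tau\in\Gamma_L$ define the local complexity $c_L^x(\tau)=\langle(e_\tau,\K_x[Y]e_\tau)\rangle$, and interpolate linearly. It is even in $\tau$. We have $\langle\|e_\tau\|^2\rangle=1$, and $\Pi_qe_\tau=e_\tau$ for $q\ge|\tau|$. Thus
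\begin{equation}
c_L^x(\tau)=h_x(\tau)-\int_0^\tau h_x'(q)\big\langle\|\Pi_qe_\tau\|^2\big\rangle\,dq\qquad(0\le\tau\in\Gamma_L).
\label{eq:cL}
\end{equation}
Multiplication by $e^{i(\tau'-\tau)y}$ is unitary and maps the range of $\Pi_q$ into that of $\Pi_{q+|\tau'-\tau|}$. Therefore $\|(1-\Pi_{q+|\tau'-\tau|})e_{\tau'}\|\le\|(1-\Pi_q)e_\tau\|$. As $h_x'$ is nonincreasing, we obtain
\begin{equation}
0\le c_L^x(\tau)\le h_x(|\tau|)\le v(x)|\tau|,\qquad|c_L^x(\tau)-c_L^x(\tau')|\le v(x)|\tau-\tau'|.
\label{eq:lip}
\end{equation}

\begin{lemma}\label{lem:transfer}
Assume (A1)--(A3). Let $f(x,y)$ have compact support in $(-r,r)\times\mathbb R$, be even in $y$, and be continuous together with all its $y$-derivatives. Let $\hat f$ be its Fourier transform in $y$. Then the following limits exist:
\begin{gather}
\lim_{D\to\infty}\frac1D\Big\langle\sum_{i,j}\K(i,j)f(E_i,y_{ij})\Big\rangle=\lim_{L\to\infty}\int\rho(x)\int\hat f(x,p)\,c_L^x(p)\,\frac{dp}{2\pi}\,dx,
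\label{eq:transfer}\\
c(t)\equiv\lim_{D\to\infty}\langle c_D(t)\rangle=\lim_{L\to\infty}\int\rho(x)\,c_L^x\big(t/\rho(x)\big)\,dx,\qquad w_k\equiv\lim_{D\to\infty}\frac{\langle W_k\rangle}D .
\label{eq:c}
\end{gather}
\end{lemma}

\begin{proof}
By (A2), the matrix $f(E_i,y_{ij})$ has mean squared Hilbert--Schmidt norm $O(D)$. By Theorem~\ref{thm:kernel}, replacing $\K$ by $\K^{(L)}$ costs an error that vanishes as $D\to\infty$ and then $L\to\infty$.

Vandermonde matrices on distinct points have maximal rank, so $\K_x[Y]$ is continuous in $x$ and in the points of $Y$. At fixed $L$, (A2) therefore gives the limit
\[
\int\rho(x)\,\frac1L\Big\langle\sum_{y,y'\in Y}\K_x[Y](y,y')f(x,y'-y)\Big\rangle dx .
\]
Periodizing $f$ in $y$ affects only pairs near the two ends of $[0,L)$, and changes this by $O(1/L)$. The integrand then becomes $\rho(x)L^{-1}\sum_{p\in\Gamma_L}\hat f(x,p)c_L^x(p)$. By \eqref{eq:lip} this sum may be replaced by an integral. We have shown $\lim_L\limsup_D|a_D-a'_L|=0$ for the two sides $a_D$, $a'_L$ of \eqref{eq:transfer}, so both converge to the same number. The same argument with the matrix $\mathbf 1_{j-i=k}$ shows that $w_k$ exists.

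For $c(t)$, take $f=\theta(x)^2\cos(ty/\rho(x))\,\hat\phi(y/\rho(x))$. Here $0\le\theta\le1$ is a continuous cutoff in $(-r,r)$, and $\phi$ is an even probability density with $\hat\phi\in C_c^\infty$. Then \eqref{eq:transfer} is the desired identity for the state $\theta\psi_t$, convolved in $t$ with $\phi$. The cutoff can be removed because $\|\K\|\le1$. The convolution can be removed by the Lipschitz bounds in \eqref{eq:band} and \eqref{eq:lip}.
\end{proof}

For unfolded spectra we write $\cu(\tau)=c(\tau/2)$. In that case $c_L^x=\sqrt{1-x^2}\,c_L^0$, so $\cu=\frac\pi4\lim_Lc_L^0$.

\section{The master formula}
\label{sec:master}

Call $\xi\in(0,1]$ \emph{admissible at} $\tau>0$ if some real, even Schwartz function $F$ satisfies
\begin{equation}
\hat F(p)=1\ \text{ for }|p|\le2\tau(1+\xi^3),\qquad\Big\langle\Big|\sum_{y\in\Xi}F(y)-1\Big|^6\Big\rangle\le\xi^6 .
\label{eq:adm}
\end{equation}
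For small $\tau$, the value $\xi=C\sqrt\tau$ is always admissible, with $C$ depending on $\Xi$. To see this, take $F(y)=\tau F_1(\tau y)$ with $\hat F_1=1$ on $[-4,4]$. Integration by parts and (A3) bound the $L^6$ norm in \eqref{eq:adm} by $C\int|F'(y)|\sqrt{1+|y|}\,dy=O(\sqrt\tau)$.

Define
\begin{equation}
m_x(\tau)=h_x(\tau)-\int_0^{2\tau}\big[h_x(\tau)-h_x(|\tau-p|)\big]\frac{S(dp)}{2\pi}.
\label{eq:m}
\end{equation}

\begin{theorem}[master formula]\label{thm:master}
Assume (A1)--(A3). There is an absolute constant $C_0$ such that, if $\xi$ is admissible at $\tau$ and $|x|<r$,
\begin{equation}
\limsup_{L\to\infty}|c_L^x(\tau)-m_x(\tau)|\le C_0\,v(x)\,\tau\,\xi^3 .
\label{eq:localmaster}
\end{equation}
In particular, \eqref{eq:master} holds for unfolded spectra when $0<\tau\le\pi$. For general $\rho$ and $t>0$, let $\xi(x)$ be measurable and admissible at $t/\rho(x)$ for all $x$ in a Borel set $X\subset(-r,r)$. Then
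\begin{equation}
\Big|c(t)-\int_X\rho\,m_x(t/\rho)\,dx\Big|\le C_0t\int_X\rho\sqrt{r^2-x^2}\,\xi(x)^3dx+\int_{(-r,r)\setminus X}\rho\,h_x(t/\rho)\,dx .
\label{eq:raw}
\end{equation}
\end{theorem}

\begin{proof}
Equations \eqref{eq:master} and \eqref{eq:raw} follow from \eqref{eq:localmaster}, \eqref{eq:c}, \eqref{eq:lip} and \eqref{eq:symbols}. We prove \eqref{eq:localmaster}, dropping the index $x$. All constants $C$ below are absolute.

\emph{Step 1: the density field.} With $F$ as in \eqref{eq:adm}, put
\[
n(y)=\sum_{y'\in Y}\sum_{l\in\mathbb Z}F(y-y'+lL)-\hat F(0),\qquad g_p=\frac1L\sum_{y\in Y}e^{-ipy}-\delta_{p0}.
\]
The Fourier coefficients of $n$ are $\hat F(p)g_p$. Let $\|n\|_j$ be the normalized $L^j$ norm on the circle $\mathbb R/L\mathbb Z$. At distance $a$ from the ends of $[0,L)$, $n(y)$ differs from the corresponding stationary field of $\Xi$ by $O(1/(1+a))$ in sixth mean. Hence $\limsup_L\langle\|n\|_6^6\rangle\le\xi^6$.

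The same argument applies to $\|n\|_2^2$ for any Schwartz $F$. It shows that $S_L=2\pi\sum_p\langle|g_p|^2\rangle\delta_p$ converges vaguely to $S$. Let $m_L$ be \eqref{eq:m} with $S_L$ in place of $S$. The integrand vanishes at both endpoints, so $m_L(\tau)\to m(\tau)$.

Put $\tau_1=\tau(1+\xi^3)$. We have $(e_p,e_{p'})=\delta_{pp'}+g_{p-p'}$. Thus the Gram matrix of any $M$ vectors $e_p$ with $|p|\le\tau_1$ is $1+g$, where $g$ is the compression of multiplication by $n$ to those frequencies. It satisfies
\begin{equation}
\Tr g^6\le M\|n\|_6^6 .
\label{eq:jensen}
\end{equation}
Indeed, each eigenvalue is the mean of $n|\varphi|^2$ for a normalized eigenfunction $\varphi$, and the functions $|\varphi|^2$ sum to $M$ at every point. Jensen's inequality gives \eqref{eq:jensen}.

\emph{Step 2: the well-conditioned part.} Let $J=\Gamma_L\cap[\tau,\tau_1]$, $\tau'\in J$ and $q<\tau'$. Let $T$ have columns $e_p$ with $|p|\le q$, and put $G=T^*T=1+g$ and $u=T^*e_{\tau'}$. Since $u_p=g_{p-\tau'}$,
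\begin{equation}
m_L(\tau')=h(\tau')-\int_0^{\tau'}h'(q)\langle\|u\|^2\rangle\,dq .
\label{eq:mL}
\end{equation}
In view of \eqref{eq:cL}, we must compare $\|u\|^2$ with $\|\Pi_qe_{\tau'}\|^2$. Let $\Pi_q'$ be the spectral projection of $TT^*$ on $(0,\frac12)$. The singular value decomposition gives
\[
\|\Pi_qe_{\tau'}\|^2=\big(u,G^{-1}\mathbf 1_{G\ge1/2}\,u\big)+\|\Pi_q'e_{\tau'}\|^2 .
\]
As functions of $G$, we have $|G^{-1}\mathbf 1_{G\ge1/2}-1|\le2|g|$. So the first term differs from $\|u\|^2$ by at most $2\|u\|\|gu\|$.

The function $\sum_{|p|\le q}u_pe^{ipy}$ is a partial Fourier sum of $n(y)e^{i\tau'y}$. By M.~Riesz's theorem, partial Fourier sums are uniformly bounded on $L^4$. Hence
\begin{equation}
\|u\|\le\|n\|_2,\qquad\|gu\|\le C\|n\|_4^2,
\label{eq:riesz}
\end{equation}
and therefore
\begin{equation}
\big|\|\Pi_qe_{\tau'}\|^2-\|u\|^2\big|\le C\|n\|_6^3+\|\Pi_q'e_{\tau'}\|^2 .
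\label{eq:step2}
\end{equation}

\emph{Step 3: the ill-conditioned part.} We control the last term by averaging over $J$. Let $T_J$ have columns $e_{\tau'}$, $\tau'\in J$, and Gram matrix $1+g_J$. The rank of $\Pi_q'$ is at most $2^6\Tr g^6$. For every $q\le\tau_1$ and large $L$, \eqref{eq:jensen} gives
\[
\sum_{\tau'\in J}\|\Pi_q'e_{\tau'}\|^2=\Tr(\Pi_q'T_JT_J^*)\le2\Tr\Pi_q'+\Tr(T_JT_J^*-2)_+\le2^7\Tr g^6+\Tr g_J^6\le CL\tau\|n\|_6^6 .
\]
Since $\#J\sim L\tau\xi^3/2\pi$, the average of $\langle\|\Pi_q'e_{\tau'}\|^2\rangle$ over $J$ is at most $C\xi^3$ for large $L$. Now use \eqref{eq:cL}, \eqref{eq:mL}, \eqref{eq:step2} and $h'\le v$. They show that the average of $|c_L-m_L|$ over $J$ is at most $Cv\tau\xi^3$.

\emph{Step 4: removing the average.} By \eqref{eq:lip}, $c_L$ is $v$-Lipschitz. On $[\tau,\tau_1]$, the function $m_L$ has Lipschitz constant at most
\[
v+2v\,\frac{S_L([0,2\tau_1])}{2\pi}\le v\big(1+2\langle\|n\|_2^2\rangle\big)\le4v
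\]
for large $L$. The interval has length $\tau\xi^3$, so $|c_L(\tau)-m_L(\tau)|\le Cv\tau\xi^3$.
\end{proof}

\subsection*{Gaussian ensembles}

\begin{corollary}\label{cor:gauss}
For the Gaussian $\beta$-ensemble with any fixed $\beta>0$, as $\tau,t\downarrow0$,
\begin{equation}
\cu(\tau)=\frac\pi8\tau-\Big(\frac\pi{192}+\frac1{16\pi\beta}\Big)\tau^3+O(\tau^4),\qquad c(t)=\frac{16}{3\pi}t-t^2-\frac4{\pi\beta}t^3+O(t^4).
\end{equation}
The second formula is for the raw spectrum on $[-2,2]$.
\end{corollary}

\begin{proof}
By appendix~\ref{app:gauss}, $S(dp)=\frac{|p|}{\pi\beta}(1+O(p))\,dp$ near zero, and $\xi=C\tau$ is admissible for $\tau$ below some $\tau_0$. Both symbols in \eqref{eq:symbols} satisfy $h_x'(q)=v(x)(1+O(q))$ uniformly in $x$. Hence
\[
m_x(\tau)=h_x(\tau)-\frac{v(x)\tau^3}{2\pi^2\beta}+O(v(x)\tau^4).
\]
In the unfolded case $\int\rho v=\pi/8$, which gives the first formula.

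For the semicircle $v=2\pi\rho^2$, so
\[
m_x(t/\rho)=2\pi\rho t-t^2-\frac{t^3}{\pi\beta\rho}+O(t^4/\rho^2).
\]
Apply \eqref{eq:raw} with $X=\{\rho\ge t/\tau_0\}$. The errors on $X$ are $O(t^4\int\rho^{-1}dx)=O(t^4)$. The complement of $X$ has length $O(t^2)$ and contributes $O(t^5)$ to every term.
\end{proof}

For the GUE, one half of the master formula needs no small parameter.

\begin{corollary}\label{cor:gue}
For the unfolded GUE and all $0\le\tau\le\pi$,
\begin{equation}
\cu(\tau)\le\frac\pi4\sin\frac\tau2-\frac\tau{4\pi}\Big(\frac\tau2\sin\frac\tau2+\cos\frac\tau2-1\Big).
\label{eq:gue}
\end{equation}
\end{corollary}

\begin{proof}
The right side is the explicit part of \eqref{eq:master}. Use the notation of Step~2, with $\tau'\to\tau$, $q<\tau$, and any $F$ such that $\hat F=1$ on $[-3\tau,3\tau]$. Let $0\le\theta\le1$ be smooth and supported in $(-\tau-q,-\tau+q)$, and put $\tilde u_p=\theta(p-\tau')u_p$. The trial vector $T\tilde u$ gives
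\[
\|\Pi_qe_{\tau'}\|^2\ge2(\tilde u,u)-(\tilde u,G\tilde u)\ge\|\tilde u\|^2-(\tilde u,g\tilde u).
\]
The last term is the mean over the circle of $n\,|\sum_p\theta(p)g_pe^{ipy}|^2$. As in Step~1, its average tends to a third cumulant of linear statistics of $\Xi$. The frequencies involved satisfy $p_1+p_2+p_3=0$ and $|p_i|\le2\pi$. For the determinantal sine process, this cumulant has Fourier kernel (cf.~\cite{Sosh})
\[
1-\sum_{i=1}^3\Big(1-\frac{|p_i|}{2\pi}\Big)+2\Big(1-\frac{\max_i|p_i|}{2\pi}\Big),
\]
which vanishes because $\sum_i|p_i|=2\max_i|p_i|$. Letting $\theta\uparrow1$ gives $\liminf_L\langle\|\Pi_qe_{\tau'}\|^2\rangle\ge S([\tau-q,\tau+q])/2\pi$. Insert this in \eqref{eq:cL} and apply Fatou's lemma.
\end{proof}

The right side of \eqref{eq:gue} has a maximum of about $0.652$. The peak measured in~\cite{BDM} is $0.629$.

\subsection*{Poisson statistics}

For independent levels $S(dp)=dp$, and $\xi=C\sqrt\tau$ is admissible for small $\tau$. For the symbols \eqref{eq:symbols}, $m_x(\tau)=h_x(\tau)-v\tau^2/2\pi+O(v\tau^3)$. The proof of Corollary~\ref{cor:gauss} then gives
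\begin{equation}
\cu(\tau)=\frac\pi8\tau-\frac{\tau^2}{16}+O(\tau^{5/2}),\qquad c(t)=\frac{16}{3\pi}t-2t^2+O(t^{5/2}),
\end{equation}
where the second formula is for levels drawn from the semicircle. By comparison, the Poisson resummation of \eqref{eq:bdm} in~\cite{BDM} is
\[
\frac12\int_0^1\frac{\tau^2\,dx}{(1-x^2)^2+\tau^2}=\frac\pi8\tau+\frac18\tau^2\log\frac1\tau+O(\tau^2).
\]
It has the correct slope, but its first correction differs in both sign and order.

\subsection*{Nearly rigid spectra}

\begin{corollary}
Let $\varepsilon_k=k+U+\delta_k$, where $(\delta_k)$ is stationary with $|\delta_k|\le\sigma<\frac12$, and $U$ is independent and uniform on $[0,1]$. As $\sigma\to0$, \eqref{eq:master} holds with error $O(\sigma^3\log^3(1/\sigma))$, uniformly on $0<\tau\le\pi$.
\end{corollary}

\begin{proof}
Assumptions (A1)--(A3) are immediate. Put $\eta=\sigma^3$ and
\[
F(y)=\kappa(\eta y)\,\frac{\sin((2\pi-\eta)y)}{\pi y},
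\]
where $\kappa$ is real, even and Schwartz, with $\kappa(0)=1$ and $\hat\kappa$ supported in $[-1,1]$. Then $\hat F=1$ for $|p|\le2\pi-2\eta$, and $\hat F=0$ for $|p|\ge2\pi$. Poisson summation gives $\sum_kF(k+U)=1$.

Since $|F'(y)|\le C(1+|y|)^{-1}(1+\eta|y|)^{-1}$, the displacements change this sum by at most $\xi=C\sigma\log(1/\sigma)$. For small $\sigma$, this $\xi$ is admissible at every $\tau\le\pi-5\xi^3$. On the remaining interval, $\cu$ and the explicit part of \eqref{eq:master} are Lipschitz uniformly in $\sigma$.
\end{proof}

For example, independent $\delta_k=\pm\sigma$ with equal probabilities give $S(dp)=\sin^2(\sigma p)\,dp$ on $(0,2\pi)$. At the lattice peak,
\[
\cu(\pi)=\frac\pi4-\Big(\frac{\pi^3}3-\frac{\pi^2}2-2\pi+4\Big)\sigma^2+o(\sigma^2).
\]
The coefficient is $3.117\ldots$, whereas \eqref{eq:bdm} gives $\pi^2(\frac\pi4-\frac12)=2.816\ldots$. The spacing formula thus errs at order $\sigma^2$, where \eqref{eq:master} is exact.

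\section{The uniform lattice as an upper bound}
\label{sec:bound}

\begin{theorem}\label{thm:bound}
\begin{itemize}
\item[(i)] Under (A1) alone, for every $t\ge0$,
\[
\limsup_{D\to\infty}\langle c_D(t)\rangle\le\int\rho(x)\,h_x\big(t/\rho(x)\big)\,dx .
\]
For unfolded spectra the right side is $\frac\pi4\sin\big(\frac12\min(\tau,\pi)\big)$.
\item[(ii)] Let the spectrum be unfolded and satisfy (A1)--(A3), and let $0<\tau\le\pi$. Then $\cu(\tau)=\frac\pi4\sin\frac\tau2$ if and only if $S$ vanishes on $(0,2\tau)$. At $\tau=\pi$ this happens if and only if $\Xi$ is a randomly shifted unit lattice.
\item[(iii)] Under the assumptions of (ii), if $\Xi$ is not that lattice, then $c_{\rm sp}(\tau)>\frac\pi4\sin\frac\tau2\ge\cu(\tau)$ for some $\tau\in(0,\pi)$.
\end{itemize}
\end{theorem}

Point processes with the spectral gap in (ii) are known as stealthy~\cite{TZS}.

\begin{proof}
(i) Fix $s$. Let $X$ be a finite union of compact intervals with $X\times\{t\}\subset\mathcal R_s$. The superposition $\sqrt{D/\pi}\int_Xe^{iDtx}f_{x,t}\,dx$ equals $\psi_t$ times a Gaussian smoothing of $\mathbf 1_X$. By Lemma~\ref{lem:packet} and (A1),
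\[
\limsup_D\frac1D\big\langle\|(1-P_{\lceil sD\rceil})\psi_t\|^2\big\rangle\le1-\int_X\rho .
\]
The point $(x,t)$ lies in $\mathcal R_s$ whenever $h_x(t/\rho(x))<s$ and $|x|\ne r_s$. Taking the infimum over $X$, we may replace the right side by the $\rho$-measure of $\{x:h_x(t/\rho(x))\ge s\}$. Integrate over $s$ and use \eqref{eq:K}.

(ii) By (A3), $S$ has no atom at zero. Suppose that $S$ vanishes on $(0,2\tau)$. Then the fluctuation in \eqref{eq:adm} is zero whenever $\hat F$ is supported in $(-2\tau,2\tau)$. So at each earlier time all small $\xi$ are admissible. Equality follows from \eqref{eq:master} and the continuity of $\cu$.

For the converse, use the notation of Step~2 with $\tau'\to\tau$ and $\hat F=1$ on $[-3\tau,3\tau]$. We have
\[
\|u\|^2=(Tu,e_{\tau'})\le(u,Gu)^{1/2}\|\Pi_qe_{\tau'}\|.
\]
By \eqref{eq:riesz}, $\langle(u,Gu)\rangle$ is bounded uniformly in $q$ and $L$. Cauchy--Schwarz in \eqref{eq:mL}, together with \eqref{eq:cL}, gives $(h-m_L)^2\le C(h-c_L)$ at $\tau'$. Equality in the bound thus forces $m(\tau)=h(\tau)$. The integrand in \eqref{eq:m} is positive on $(0,2\tau)$, so $S$ vanishes there.

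If $S$ vanishes on $(0,2\pi)$, then
\[
\Big\langle\sum_{k\in\mathbb Z}\Big(\frac{\sin\pi d_k}{\pi d_k}\Big)^2\Big\rangle_0=1+\int\Big(1-\frac{|p|}{2\pi}\Big)_+\frac{S(dp)}{2\pi}=1 .
\]
The term $k=0$ already equals one, so every $d_k$ is an integer. Since $\langle d_1\rangle_0=1$, we get $d_1=1$ almost surely. Conversely, the form factor of the lattice is supported on $2\pi\mathbb Z$.

(iii) With $a_k=1/(4k^2-1)$, we have on $[0,\pi]$
\[
c_{\rm sp}(\tau)=\sum_{k\ge1}a_k\langle1-\cos\tau d_k\rangle_0,\qquad\frac\pi4\sin\frac\tau2=\sum_{k\ge1}a_k(1-\cos k\tau).
\]
For $0<b\le\pi$ put $V_b(\tau)=(1-\tau/b)_+\tau^{-2}$ and $\Psi_b(y)=\int_0^\infty(1-\cos\tau y)V_b(\tau)\,d\tau$. Then $\Psi_b''(y)=(1-\cos by)/(by^2)$. So $\Psi_b$ is strictly convex, with $|\Psi_b'|\le\pi/2$ and $\Psi_b''\le b/2$. Let
\[
I_b=\sum_{k\ge1}a_k\big[\langle\Psi_b(d_k)\rangle_0-\Psi_b(k)\big].
\]
By \eqref{eq:palm}, the $k$th term is $O(\min(k^{-3/2},b/k))$, so $I_b\to0$ as $b\to0$. By Jensen's inequality, $I_\pi>0$ unless $d_1=1$ almost surely. For small $b$, therefore,
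\[
\int_0^\pi\Big(c_{\rm sp}(\tau)-\frac\pi4\sin\frac\tau2\Big)(V_\pi-V_b)(\tau)\,d\tau=I_\pi-I_b>0 .
\]
Termwise integration is justified because $V_\pi-V_b\ge0$ and $(\Psi_\pi-\Psi_b)(y)=O(\log(2+|y|))$. The first factor of the integrand must then be positive somewhere.
\end{proof}

\section{The inverse-square law and the SYK example}
\label{sec:tail}

\begin{theorem}\label{thm:tail}
Assume (A1)--(A3), and put
\begin{equation}
A=\frac1\pi\int_{-r}^r\rho(x)^2\sqrt{r^2-x^2}\,dx .
\label{eq:A}
\end{equation}
Then $w_k$ behaves as $-A/k^2$ after smoothing in $k$. That is, for every $\phi\in C_c^\infty(0,\infty)$,
\[
\lim_{N\to\infty}N\sum_{k\ge1}\phi(k/N)\,w_k=-A\int_0^\infty\frac{\phi(y)}{y^2}\,dy .
\]
In particular, $A=1/8$ for every such unfolded spectrum, and $A=3/(2\pi^2)$ for the semicircle.
\end{theorem}

\begin{proof}
Extend $\phi$ evenly, with support in $a\le|y|\le b$, where $a>0$. Choose a continuous cutoff $0\le\theta\le1$, compactly supported in $(-r,r)$, with $\int(1-\theta)\rho\le N^{-3}$. Since $|\K(i,j)|\le1$,
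\[
2\sum_{k\ge1}\phi(k/N)w_k=\lim_D\frac1D\Big\langle\sum_{i,j}\theta(E_i)\K(i,j)\,\phi\Big(\frac{j-i}N\Big)\Big\rangle+O(N^{-2}).
\]
We first show that replacing $j-i$ by $y_{ij}$ costs $o(1/N)$. Let $Z_N=\{aN/2\le|y|\le2bN\}$. A pair with $y_{ij}\notin Z_N$ contributes to the difference only if $|j-i|\le bN$ and $|y_{ij}-(j-i)|\ge aN/2$. By \eqref{eq:palm}, such pairs contribute $O(N^{-2})$.

For the other pairs, consider the measures $D^{-1}\langle\mathbf 1_{\|H\|\le E_*}\sum_{i,j}y_{ij}^2\K(i,j)^2\delta_{y_{ij}}\rangle$. By \eqref{eq:band}, their mass is at most $\rho(0)^2E_*^2$. Along a subsequence they converge vaguely to a finite measure $\mu$. The event $\|H\|>E_*$ is negligible by (A1) and (A2). By Cauchy--Schwarz, the pairs with $y_{ij}\in Z_N$ contribute at most
\[
\frac2{aN}\,\mu(Z_N)^{1/2}\,\Big\langle\sum_{k\in\mathbb Z}|\phi(k/N)-\phi(d_k/N)|^2\Big\rangle_0^{1/2}.
\]
By \eqref{eq:palm}, the $k$th term of the sum has mean $O(|k|/N^2)$ for $|k|\le2bN$, and $O(|k|^{-3})$ otherwise. So the last factor is bounded. Since $\mu(Z_N)\to0$, the replacement is justified.

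Now apply \eqref{eq:transfer} with $f=\theta(x)\phi(y/N)$:
\[
2N\sum_{k\ge1}\phi(k/N)w_k=\lim_L\int\theta(x)\rho(x)\int\hat\phi(p)\,Nc_L^x(p/N)\,\frac{dp}{2\pi}\,dx+o(1).
\]
By \eqref{eq:lip}, $0\le Nc_L^x(p/N)\le v(x)|p|$. By \eqref{eq:localmaster} with $\xi=C\sqrt\tau$, the quantity $\liminf_LNc_L^x(p/N)$ tends to $v(x)|p|$ as $N\to\infty$. Fatou's lemma and dominated convergence give the limit $\pi A\int|p|\hat\phi(p)\,dp/2\pi$. Since $|p|=\pi^{-1}\int(1-\cos py)y^{-2}dy$ and $\phi(0)=0$, this equals $-2A\int_0^\infty\phi(y)y^{-2}dy$.
\end{proof}

\subsection*{Comparison with the SYK data}

Our assumptions have not been proved for the SYK model, so what follows is a consistency check. The SYK density of states is well approximated by the $\mathsf q$-Hermite weight~\cite{GV}. For $22$ Majorana fermions with quartic couplings,
\[
\mathsf q=\binom{22}4^{-1}\sum_{j=0}^4(-1)^j\binom4j\binom{18}{4-j}=\frac{643}{7315}.
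\]
In the variable $\vartheta=\arccos(x/r)$, this weight is
\[
f(\vartheta)=\frac1\pi\Big[1+\sum_{j\ge1}(-1)^j\mathsf q^{j(j-1)/2}(1+\mathsf q^j)\cos2j\vartheta\Big].
\]
Equation~\eqref{eq:A} reads $A=\pi^{-1}\int_0^\pi f^2d\vartheta$, and the semicircle is the case $\mathsf q=0$. Hence
\begin{equation}
\frac{A_{\rm SYK}}{A_{\rm GUE}}=\frac23+\frac13\sum_{j\ge1}\mathsf q^{j(j-1)}(1+\mathsf q^j)^2\approx1.0638 .
\end{equation}
For raw spectra, ref.~\cite{BDM} reports $W_k^{\rm SYK}/W_k^{\rm GUE}=1.0652\pm0.0014$, averaged over $10\le k\le100$. After unfolding it reports $0.9988$, where \eqref{eq:A} gives $1$.

\section{Closing remarks}
\label{sec:close}

Level statistics enter spread complexity through the failure of plane waves to be orthogonal on the spectrum. To lowest order, that failure is measured by the form factor at times up to $2\tau$. Several questions remain. The height of the GOE or GUE peak is fixed by \eqref{eq:cL} and \eqref{eq:c}, but computing it appears to require higher correlation functions. We also do not know when Theorem~\ref{thm:tail} holds without smoothing in $k$. Finally, Theorem~\ref{thm:kernel} gives no rate in $D$, and densities with several maxima fall outside (A1).

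\appendix

\section{Polynomial approximation of wave packets}
\label{app:packet}

We prove Lemma~\ref{lem:packet}. Passing to almost surely convergent subsequences, we may treat the levels as deterministic. The constant $\gamma$ will depend only on $\rho$, $s$ and $Z$. Choose $s'<s$ with $Z\subset\mathcal R_{s'}$. Let $\Omega$ be the monic polynomial whose zeros are the levels outside $I=[-r_{s'},r_{s'}]$, together with $\lfloor D\int_I\rho_{s'}\rfloor$ points at the quantiles of $\rho_{s'}$ on $I$. Its zero-counting measure, divided by $D$, tends to $\rho_{s'}$. In particular, $\deg\Omega<sD$ for large $D$.

The logarithmic potential of $\rho_{s'}$ is
\[
U(z)=\ell+\int_0^{s'}\log\Big|\frac{z+\sqrt{z^2-r_u^2}}{r_u}\Big|\,du,\qquad\ell=\int_0^{s'}\log\frac{r_u}2\,du .
\]
It is continuous, equals $\ell$ on $I$, and exceeds $\ell$ elsewhere. Locally uniformly for $x$ in the interior of $I$,
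\begin{equation}
U(x+iy)=\ell+\pi\rho_{s'}(x)|y|+O(y^2).
\label{eq:U}
\end{equation}
The functions $U_D=D^{-1}\log|\Omega|$ converge to $U$ locally uniformly off the real axis. The zeros are real, so $U_D(x)\le U_D(x+iy)$. Hence $U_D\le U+o(1)$ uniformly on bounded real intervals. The integrals of $U_D$ over such intervals converge to those of $U$. Therefore $U_D\to U$ in Lebesgue measure there.

By compactness, it suffices to treat $|x-x_*|\le a$ and $|t-t_*|\le a$, where
\[
[x_*-3a,x_*+3a]\times[t_*-a,t_*+a]\subset\mathcal R_{s'}.
\]
Choose points $x_\pm$ with $\pm(x_\pm-x_*)\in[2a,3a]$ and $U_D(x_\pm)\ge\ell-o(1)$, at distance at least $D^{-2}$ from every level. This is possible because the last condition excludes a set of measure $O(1/D)$. Let $\Sigma$ be the positively oriented rectangle with vertical sides through $x_\pm$ and horizontal sides at $\operatorname{Im}z=\pm\eta$.

Write $f=f_{x,t}$. On $\Sigma$,
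\[
D^{-1}\log|f(z)|\le|t|\eta+\eta^2-(\operatorname{Re}z-x)^2 .
\]
On the vertical sides, $(\operatorname{Re}z-x)^2\ge a^2$ and $U_D\ge\ell-o(1)$. On the horizontal sides, $U-\ell>|t|\eta+\eta^2$ for small $\eta$. This follows from \eqref{eq:U} if $x_*\in I$, and from $U>\ell$ otherwise. Thus, for a small fixed $\eta$ and some $\gamma\in(0,a^2/3)$, we have $|f/\Omega|\le e^{-D(\ell+3\gamma)}$ on $\Sigma$ for large $D$.

Hermite's interpolation formula
\[
Q(E)=\frac1{2\pi i}\oint_\Sigma\frac{\Omega(z)-\Omega(E)}{z-E}\,\frac{f(z)}{\Omega(z)}\,dz
\]
defines a polynomial of degree less than $\deg\Omega$. At a level $E_i$,
\[
Q(E_i)=f(E_i)\mathbf 1_{x_-<E_i<x_+}-\frac{\Omega(E_i)}{2\pi i}\oint_\Sigma\frac{f(z)\,dz}{(z-E_i)\Omega(z)} .
\]
Either $\Omega(E_i)=0$, or $E_i\in I$ and $|\Omega(E_i)|\le e^{D(\ell+o(1))}$. Also $|z-E_i|\ge D^{-2}$ on $\Sigma$, and $|f|\le e^{-Da^2}$ on the real axis outside $(x_-,x_+)$. Hence $|Q-f|\le e^{-2\gamma D}$ at every level, which proves the lemma.

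\section{Conditioning of plane waves on irregular levels}
\label{app:cond}

We prove Lemma~\ref{lem:cond}. By (A3) and the simplicity of $\Xi$, there are an integer $K$ and a $\delta\in(0,\frac12)$ with the following property. With probability greater than $1-\eta$, an interval of length $K/(1-\eta/2)$ contains $K$ points of $\Xi$ that are more than $\delta$ from each other and from its ends. By (A2), the same holds for $Y_B$ at fixed $L$ and large $D$, uniformly for $x_B\in X$.

Divide $[0,L)$ into $M$ equal cells, and group them into arcs of $K$ cells, with fewer than $K$ cells left over. Each arc has length at least $K/(1-\eta/2)$. In each arc that contains $K$ such points of $Y_B$, select them. In every other cell, select the midpoint as an auxiliary point. The mean number of auxiliary points is at most $\eta M+K\le2\eta M$ for large $L$.

The selected points have the form $\zeta_m=(m+\frac12+\alpha_m)L/M$, with $0\le m<M$ and $|\alpha_m|\le K$. On the circle they are at least $\delta\nu$ cell lengths apart. Let $V$ be the square matrix $M^{-1/2}e^{ip\zeta_m}$, where $p$ runs over the frequencies of $T$. It is unitary when all $\alpha_m$ vanish. With $\Lambda(a)=\log|\sin(\pi a/M)|$, the Vandermonde formula therefore gives
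\[
\log\det VV^*=\sum_{m\ne m'}\big[\Lambda(m-m'+\alpha_m-\alpha_{m'})-\Lambda(m-m')-(\alpha_m-\alpha_{m'})\Lambda'(m-m')\big].
\]
The linear terms could be inserted because $\sum_{m'\ne m}\Lambda'(m-m')=0$.

Let $d$ be the cyclic distance between $m$ and $m'$. For $d>4K$, Taylor's theorem bounds the summand below by $-C/d^2$, since $|\Lambda''(a)|\le C/\operatorname{dist}(a,M\mathbb Z)^2$. For $d\le4K$, the separation bounds it below by $-C$. Hence $\log\det VV^*\ge-CM$, with $C$ depending only on $K$, $\delta$ and $\nu$.

Since $\Tr VV^*=M$, at most $(C+1)M/\log(1/\lambda')$ eigenvalues of $VV^*$ lie below $\lambda'<1$. Choose $\lambda'$ so that this number is at most $\eta M$. On the selected points of $Y_B$, the matrices $TT^*$ and $(M/L)VV^*$ have the same principal submatrix. By Cauchy interlacing, $TT^*$ has on average at least $(1-3\eta)M$ eigenvalues that are at least $\lambda=\nu\lambda'$.

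\section{The Gaussian ensembles}
\label{app:gauss}

The Gaussian $\beta$-ensemble has density proportional to $\prod_{i<j}|E_i-E_j|^\beta e^{-\beta D\sum_iE_i^2/4}$. Assumption (A1) is the semicircle law together with the convergence of the extreme levels~\cite{AGZ}. The local limit along any sequence of bulk energies is the $\mathrm{Sine}_\beta$ process~\cite{VV}. The local law of ref.~\cite{BMP} bounds every moment of $D^{-1}\sum_i(E_i-z)^{-1}$ at $z=x+i/D$, uniformly in $D$ and in $x$ in the bulk. Taking imaginary parts gives the moment bounds in (A2). Unfolding by the semicircle counting function, extended strictly increasingly beyond the edges, preserves (A1) and (A2).

The process $\mathrm{Sine}_\beta$ is also the local limit of the circular $\beta$-ensemble with $N$ angles $\vartheta_l$~\cite{KS,Nakano}. We follow the Jack-polynomial method of ref.~\cite{JM}. Put $\alpha=2/\beta$ and $\mathsf p_k=\sum_le^{ik\vartheta_l}$. Let $\langle\cdot\rangle_{\rm G}$ be the average in which the $\mathsf p_k$ are independent centred complex Gaussians of variance $\alpha k$. The Jack polynomials, indexed by partitions $\mu$ with at most $N$ rows, are orthogonal for both averages. The ratio of the circular to the Gaussian squared norm is~\cite{Mac,JM}
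\[
\prod_{(i,j)\in\mu}\Big(1+\frac{1-\alpha}{N+j\alpha-i}\Big).
\]
Give $\mathsf p_k$ degree $k$. For large $N$ and any polynomial $f$ in the $\mathsf p_k$ of degree at most $K\le N/2$, it follows that
\begin{equation}
\langle|f|^2\rangle=e^{O(K/N)}\langle|f|^2\rangle_{\rm G}.
\label{eq:jack}
\end{equation}

Let $F$ be real, with $F(y)=O((1+y^2)^{-1})$ and $\hat F$ supported in $[-a,a]$. The centred, periodized linear statistic of $F$ at the points $N\vartheta_l/2\pi$ is $2\operatorname{Re}Z$, where
\[
Z=\frac1N\sum_{k\ge1}\hat F(2\pi k/N)\,\mathsf p_k .
\]
It converges in law to $\sum_\Xi F-\int F$, because the points at distance greater than $R$ contribute $O(1/R)$ in mean. Apply \eqref{eq:jack} to $Z^j$ and use Fatou's lemma. For $ja\le\pi$ this gives
\begin{equation}
\Big\langle\Big|\sum_{y\in\Xi}F(y)-\int F\Big|^{2j}\Big\rangle\le C_{j,\beta}\Big(\int|p|\,|\hat F(p)|^2dp\Big)^j .
\label{eq:mom}
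\end{equation}

For $a\le\pi/2$ the fourth moments are bounded, so the variances converge. Rotation invariance gives $\langle Z^2\rangle=0$. By \eqref{eq:jack}, the limiting variance is therefore
\[
e^{O(a)}\int\frac{|p|}{\pi\beta}|\hat F(p)|^2\frac{dp}{2\pi}.
\]
Since $F$ and $a$ are arbitrary, $S(dp)=\frac{|p|}{\pi\beta}(1+O(p))\,dp$ near zero.

Next take $F(y)=\tau F_1(\tau y)$, with $\hat F_1$ smooth, even, equal to one on $[-4,4]$ and supported in $[-5,5]$. Then \eqref{eq:mom} with $j=3$ shows that $\xi=C\tau$ is admissible for small $\tau$.

Finally, the indicator of $[0,L]$ has a Selberg majorant and minorant $F_\pm$ of bandwidth $a=\pi/j$. They decay as $y^{-2}$ and lie at $L^1$ distance $2\pi/a$ from the indicator~\cite{Vaaler}. Thus $|\hat F_\pm(p)|\le\min(L,2/|p|)+2\pi/a$, and $\int|p||\hat F_\pm|^2dp=O(\log(2+L))$. Equation~\eqref{eq:mom} now gives (A3).

\begin{thebibliography}{99}
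\bibitem{BCMW} V.~Balasubramanian, P.~Caputa, J.~M.~Magan and Q.~Wu, Quantum chaos and the complexity of spread of states, Phys. Rev. D \textbf{106}, 046007 (2022).
\bibitem{EJX} J.~Erdmenger, S.-K.~Jian and Z.-Y.~Xian, Universal chaotic dynamics from Krylov space, JHEP \textbf{08} (2023) 176.
\bibitem{FV} A.~Faraji Astaneh and N.~Vardian, Average spread complexity and the higher-order level spacing, arXiv:2504.14362.
\bibitem{Nandy} P.~Nandy, Analytic spread complexity in three-level systems and the spacing-ratio distribution, arXiv:2611.17417.
\bibitem{Chak} D.~Chakraborty, Krylov complexity from Loschmidt amplitude, arXiv:2607.10921; Universality and emergent classicality in Krylov space, arXiv:2611.03188.
\bibitem{Qu} L.-C.~Qu, A geodesic distance interpretation of Lanczos coefficients, arXiv:2608.16982.
\bibitem{LV} A.~Lucas and A.~Vikram, Non-perturbative saturation of Krylov complexity, and its implications in quantum gravity, arXiv:2607.14220.
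\bibitem{BDM} P.~Basu, S.~Das and B.~Madlala, Analytic spread complexity from level statistics: from chaos to integrability, arXiv:2608.07412.
\bibitem{EHJP} J.~Erdmenger, K.-B.~Huh, H.-S.~Jeong and J.~F.~Pedraza, Unfolded Krylov complexity: universal chaotic dynamics without false positives, arXiv:2609.02228.
\bibitem{Rakh} E.~A.~Rakhmanov, Sb. Math. \textbf{187}, 1213 (1996).
\bibitem{DS} P.~D.~Dragnev and E.~B.~Saff, J. Anal. Math. \textbf{72}, 223 (1997).
\bibitem{KVA} A.~B.~J.~Kuijlaars and W.~Van Assche, J. Approx. Theory \textbf{99}, 167 (1999).
\bibitem{BMW} V.~Balasubramanian, J.~M.~Magan and Q.~Wu, A tale of two Hungarians: tridiagonalizing random matrices, arXiv:2208.08452.
\bibitem{Kuij} A.~B.~J.~Kuijlaars, Which eigenvalues are found by the Lanczos method?, SIAM J. Matrix Anal. Appl. \textbf{22}, 306 (2000).
\bibitem{BKMM} J.~Baik, T.~Kriecherbauer, K.~T.-R.~McLaughlin and P.~D.~Miller, arXiv:math/0310278.
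\bibitem{Landau} H.~J.~Landau, Acta Math. \textbf{117}, 37 (1967).
\bibitem{Lub} D.~S.~Lubinsky, Ann. of Math. \textbf{170}, 915 (2009).
\bibitem{Sosh} A.~Soshnikov, Ann. Probab. \textbf{28}, 1353 (2000).
\bibitem{TZS} S.~Torquato, G.~Zhang and F.~H.~Stillinger, Phys. Rev. X \textbf{5}, 021020 (2015).
\bibitem{GV} A.~M.~Garc\'ia-Garc\'ia and J.~J.~M.~Verbaarschot, Phys. Rev. D \textbf{96}, 066012 (2017).
\bibitem{AGZ} G.~W.~Anderson, A.~Guionnet and O.~Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010).
\bibitem{VV} B.~Valk\'o and B.~Vir\'ag, Invent. Math. \textbf{177}, 463 (2009).
\bibitem{BMP} P.~Bourgade, K.~Mody and M.~Pain, Commun. Math. Phys. \textbf{390}, 1017 (2022).
\bibitem{KS} R.~Killip and M.~Stoiciu, Duke Math. J. \textbf{146}, 361 (2009).
\bibitem{Nakano} F.~Nakano, J. Stat. Phys. \textbf{156}, 66 (2014).
\bibitem{JM} T.~Jiang and S.~Matsumoto, Moments of traces of circular beta-ensembles, Ann. Probab. \textbf{43}, 3279 (2015).
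\bibitem{Mac} I.~G.~Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. (Oxford University Press, 1995), Sec.~VI.10.
\bibitem{Vaaler} J.~D.~Vaaler, Bull. Amer. Math. Soc. \textbf{12}, 183 (1985).
\end{thebibliography}

\end{document}
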